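\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathbb X_n}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Hierarchical Hellinger Posteriors:\\ The Limit Law and the Sharp Smoothness Threshold for Efficient Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hierarchical Hellinger posterior of Wu and Hooker draws a density from a nonparametric posterior and then draws a parameter whose density is close to it in Hellinger distance. Its efficiency was stated for univariate data, under hypotheses on the nonparametric posterior. This paper determines when efficiency can be achieved. In each dimension $d$ we construct one sequence of priors that gives a Bernstein--von Mises theorem and an efficient posterior mean for all regular models on the unit cube with positive densities and H\"older smoothness $\beta>d/4$. For $d\le3$ an ordinary histogram with Jeffreys weights suffices. For $\beta\le d/4$, no consistent first stage chosen independently of the model gives such a theorem. The limiting posterior covariance is twice the inverse Fisher information, and averaging two posterior draws removes the factor. We also prove that the same priors are robust to adversarial replacement of observations.
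\end{abstract}

\section{Introduction}

This paper studies which nonparametric priors make Bayesian Hellinger distance methods efficient. The appeal of these methods is that they resist outliers at no asymptotic cost when the parametric model is correct. They depend, however, on the square root of an estimated density, and the bias of this square root can be much larger than $n^{-1/2}$.

We observe i.i.d.\ data $\X=(X_1,\dots,X_n)$ on $[0,1]^d$ and fit a family of densities $\{f_\theta:\theta\in\Theta\subset\mathbb R^m\}$. Let $D_H(g,\theta)=\int(\sqrt g-\sqrt{f_\theta})^2$. Given a prior density $\pi$ on $\Theta$ and a nonparametric posterior $\Pi_n$ for the density $g$, the hierarchical Hellinger posterior of \citet{WH13} is
\begin{equation}\label{eq:hp}
\pi^H(\theta\mid\X)=\int\frac{\pi(\theta)e^{-2nD_H(g,\theta)}}{\int\pi(\theta')e^{-2nD_H(g,\theta')}d\theta'}\,\Pi_n(dg).
\end{equation}
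We call $\Pi_n$ the first stage. Its prior may depend on $n$, but it does not depend on the family $\{f_\theta\}$.

Minimum Hellinger distance estimation goes back to \citet{Beran}, who proved efficiency with a univariate kernel estimate. \citet{TB} found that a bias term appears for multivariate data. One can avoid it by smoothing the model as well as the data \citep{BL}, or by using a parametric first stage \citep{Hjort}. \citet{HV} introduced the integrand of (\ref{eq:hp}) with $g$ equal to a kernel estimate.

For $d=1$, Theorems 5 and 6 of \citet{WH13} state that (\ref{eq:hp}) is asymptotically normal with the inverse Fisher information as its variance, and that its mean is efficient. They assume a central limit theorem for the square root of the posterior mean density. They also assume that $\Pi_n$ has Hellinger spread $o(n^{-1/2})$, which they do not verify for any prior. \citet{WH18} later treated the projection of $\Pi_n$ onto the family, in place of (\ref{eq:hp}). They used univariate random histograms with total Dirichlet weight $o(\sqrt n)$ and densities bounded away from zero. Their argument follows \citet{CR}, whose histogram results for nonlinear functionals need smoothness above $1/2$. \citet{Rosa} reaches smoothness above $1/4$ for the quadratic functional under histogram priors by correcting the functional.

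Here we leave (\ref{eq:hp}) unchanged and choose the prior. Our main results, Theorems \ref{thm:main} and \ref{thm:lower}, show that one consistent first stage can give a Bernstein--von Mises theorem for all $\beta$-smooth regular models if and only if $\beta>d/4$. The positive half needs no hypothesis on the posterior and allows a misspecified model. The limiting covariance is the sum of a contribution from each stage, as for cut posteriors with finite-dimensional modules \citep{PKJ,FN}. At the model it is twice the covariance stated by Wu and Hooker.

Several of our tools come from functional estimation. The exponent $d/4$ and the use of randomly signed perturbations are familiar from \citet{BR88} and \citet{BM}, and \citet{RB} combine many scales to obtain a single bad density. Using one density estimate for many functionals is the plug-in problem of \citet{BR03}. Our bias correction is a version of the iterated bootstrap \citep{HM,JH,KZ}. We build it into a prior in a way that leaves the marginal likelihood unchanged.

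Section 2 gives two conditions on the first stage and applies them to one-step estimators. Section 3 verifies the conditions for two priors. Section 4 proves the limit theorem for the hierarchical posterior and the matching impossibility result, and Section 5 treats contaminated samples. A deterministic expansion used throughout is proved in the Appendix.

\section{One-step methods}

Let the data have density $f$, positive almost everywhere and not necessarily in the family. Put $s=\sqrt f$ and $s_\theta=\sqrt{f_\theta}$. We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the norm and inner product of $L_2[0,1]^d$, and $|\cdot|_1$ for the $\ell_1$ norm. The following assumptions hold throughout, at an interior point $\theta_0$ of $\Theta$.
\begin{itemize}
\item[(A1)] There is $\dot s\in L_2^m$ with $\|s_{\theta_0+u}-s_{\theta_0}-u^T\dot s\|=O(|u|^2)$ as $u\to0$.
\item[(A2)] For a positive definite $J$, $2D_H(f,\theta_0+u)-2D_H(f,\theta_0)=\frac12u^TJu+o(|u|^2)$. Moreover $\inf_{|\theta-\theta_0|>\epsilon}D_H(f,\theta)>D_H(f,\theta_0)$ for every $\epsilon>0$.
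\end{itemize}
Since $D_H(f,\theta)=2-2\ip{s_\theta}{s}$, these imply $\ip{\dot s}{s}=0$. Define
\[
\ell=\frac{2\dot s}{s},\qquad I=4\int\dot s\dot s^T,\qquad \Delta_n=\frac1{\sqrt n}\sum_{i=1}^n\ell(X_i),\qquad \tilde\theta_n=\theta_0+\frac{J^{-1}\Delta_n}{\sqrt n}.
\]
Then $\ell(X_1)$ has mean zero and covariance $I$. If $f=f_{\theta_0}$, then $\ell$ is the score, $J=I$ is the Fisher information, and $\tilde\theta_n$ is the linear expansion of an efficient estimator. In that case (A2) asks only for identifiability and nonsingular information.

The first stage enters the asymptotics through
\[
V_n(g)=4\sqrt n\,\ip{\dot s}{\sqrt g}.
\]
We shall prove the following two properties for specific priors.
\begin{itemize}
\item[(B1)] For every $\epsilon>0$, $n^2\,\Pi_n(\|\sqrt g-s\|>\epsilon)\to0$ in probability.
\item[(B2)] The law of $V_n(g)-\Delta_n$ under $\Pi_n$ converges in probability to $N(0,\Sigma)$ in the Wasserstein distance $W_1$.
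\end{itemize}

Let $T(g)$ minimize $D_H(g,\theta)$, and let $\hat\theta_2$ minimize $\int D_H(g,\theta)\Pi_n(dg)$, in the notation of \citet{WH13}. Statements about them presume that measurable minimizers exist.

\begin{theorem}\label{thm:one}
Under (B1) and (B2), $\sqrt n(\hat\theta_2-\tilde\theta_n)\to0$ in probability. The law of $\sqrt n(T(g)-\tilde\theta_n)$ under $\Pi_n$ converges weakly, in probability, to $N(0,J^{-1}\Sigma J^{-1})$.
\end{theorem}

\begin{proof}
The two estimators maximize $\ip{s_\theta}{v}$ for $v=\int\sqrt g\,\Pi_n(dg)$ and $v=\sqrt g$ respectively. For the first choice, (B1) gives $\|v-s\|=o_P(1)$ and (B2) gives $4\sqrt n\ip{\dot s}{v}=\Delta_n+o_P(1)$. Both claims now follow from Lemma \ref{lem:local}(b) in the Appendix.
\end{proof}

\section{Two priors on density functions}

Both priors start from a partition $A_1,\dots,A_K$ of $[0,1]^d$ into cells of volume $1/K$, and from the histogram
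\[
g_p=K\sum_jp_j1_{A_j},\qquad p\sim{\rm Dirichlet}(\tfrac12,\dots,\tfrac12).
\]
Let $N_j$ be the cell counts and $p_j^0=\int_{A_j}f$. As in the Bayesian bootstrap \citep{Rubin}, we represent a posterior draw by
\begin{equation}\label{eq:gamma}
G_j=\gamma_j+\sum_{i=1}^nZ_i1_{A_j}(X_i),\qquad S=\sum_jG_j,\qquad p_j=G_j/S.
\end{equation}
Here the $Z_i$ are standard exponential and the $\gamma_j$ are ${\rm Gamma}(1/2)$, all independent of each other and of the data. The sum $S$ is ${\rm Gamma}(n+K/2)$ and is independent of $(\X,p)$. The symbols $\PP$ and $\E$ refer to the joint law of the data and the draw.

In this section $\sigma$ is any component of $\dot s$, and $\psi=\sigma/(2s)$. To prove (B2) with $\Sigma=I$ it suffices to show that
\begin{equation}\label{eq:lin}
\E\Big|\sqrt n\ip{\sigma}{\sqrt g}-n^{-1/2}\sum_iZ_i\psi(X_i)\Big|\to0.
\end{equation}
Indeed, for almost every data sequence, $n^{-1/2}\sum(Z_i-1)\ell(X_i)$ converges conditionally to $N(0,I)$ \citep[Lemma 2.9.5]{VW}. Its second moments are bounded, so it converges in $W_1$.

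We also use the Efron--Stein inequality \citep[Theorem 3.1]{BLM}. If $W$ is a function of independent variables and $W_i$ does not depend on the $i$th of them, then $\Var W\le\sum_i\E(W-W_i)^2$. Our variables will be the pairs $(X_i,Z_i)$ and the $\gamma_j$, and $W_i$ is obtained by setting the corresponding $Z_i$ or $\gamma_j$ to zero.

The weight $1/2$ is explained by an exact identity. Put $\mu(k)=\Gamma(k+1)/\Gamma(k+1/2)$, so that $\E(\sqrt{G_j}\mid\X)=\mu(N_j)$ and $\mu(k)\sim\sqrt k$.

\begin{lemma}\label{lem:id}
If $N$ is binomial $(n,p)$ with $0<p\le1$, then $\E\mu(N)=\mu(n)\sqrt p+R_n(p)$, where
\[
0\le R_n(p)=\frac{\sqrt p}{2\Gamma(1/2)}\int_p^1(1-u)^nu^{-3/2}du\le e^{-np}.
\]
\end{lemma}

\begin{proof}
Let $\nu=n-1/2$. Summing over $j=n-N$ gives $\E\mu(N)=\mu(n)\sqrt p\,F(p)$ with $F(p)=\sum_{j=0}^n\binom\nu j(1-p)^jp^{\nu-j}$. Since $(j+1)\binom\nu{j+1}=(\nu-j)\binom\nu j$, the derivative telescopes:
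\[
F'(p)=(\nu-n)\binom\nu n(1-p)^np^{-3/2}=-\frac{(1-p)^np^{-3/2}}{2\mu(n)\Gamma(1/2)}.
\]
Integrate from $p$ to $1$ and use $F(1)=1$. The upper bound follows from $(1-u)^n\le e^{-np}$ for $u\ge p$.
\end{proof}

When the cells are congruent cubes, $K\to\infty$ and $K=o(n)$, we call the law of $g_p$ the \emph{Jeffreys histogram}. A bar denotes averaging over cells. The next theorem needs no smoothness in $x$ and no tail condition.

\begin{theorem}\label{thm:hist}
The Jeffreys histogram satisfies (B1). It satisfies (B2) with $\Sigma=I$ and with $\Delta_n$ replaced by $\Delta_n+b_n$, where $b_n$ is the nonrandom vector
\begin{equation}\label{eq:bias}
b_n=\frac{4\sqrt n}{\E\sqrt S}\Big\{\mu(n)\ip{\dot s}{\bar f^{1/2}}+\sqrt K\sum_jR_n(p_j^0)\int_{A_j}\dot s\Big\},\qquad \E\sqrt S\sim\sqrt n.
\end{equation}
\end{theorem}

\begin{proof}
We have $\|\sqrt{g_p}-s\|^2\le|p-p^0|_1+\int|\bar f-f|$, and the last term tends to zero. Let $A$ be a union of cells. By Bernstein's inequality and $K=o(n)$, $n^{-1}\sum_{A_j\subset A}G_j$ is within $\epsilon$ of $\int_Af$ except with probability $Ce^{-cn}$, uniformly in $A$. There are $2^K=e^{o(n)}$ such unions. Hence $\PP(|p-p^0|_1>\epsilon)$ is exponentially small for each $\epsilon>0$, which proves (B1).

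Put $a_j=\sqrt K\int_{A_j}\sigma$ and
\[
U=\sum_ja_j\sqrt{G_j}=\sqrt S\,\ip\sigma{\sqrt{g_p}},\qquad W=U-n^{-1/2}\sum_iZ_i\psi(X_i).
\]
Let $G_j^-$ and $N_j^-$ be $G_j$ and $N_j$ without the first observation. Define
\[
H_j=\sqrt{np_j^0}\Big(\sqrt{G_j^-+Z_1}-\sqrt{G_j^-}\Big)-\frac{Z_1}2,\qquad \tilde H_j=\sqrt{G_j}-\sqrt{G_j-\gamma_j},
\]
and let $\eta_j=\E(H_j^2+\tilde H_j^2)$. The function $\sigma_n=\bar\sigma(f/\bar f)^{1/2}$ has $\int_{A_j}\sigma_n^2=a_j^2$. The Efron--Stein inequality gives
\begin{align}
\Var W&\le\sum_j\int_{A_j}\E\big\{\sigma_n(x)H_j+\tfrac12Z_1(\sigma_n-\sigma)(x)\big\}^2dx+\sum_ja_j^2\E\tilde H_j^2\nonumber\\
&\le2\sum_ja_j^2\eta_j+\|\sigma_n-\sigma\|^2.\label{eq:es}
\end{align}
Now $\sigma_n\to\sigma$ in measure and $\|\sigma_n\|=\|\bar\sigma\|\to\|\sigma\|$, so $\|\sigma_n-\sigma\|\to0$.

The difference of roots in $H_j$ is at most $Z_1(G_j^-+Z_1)^{-1/2}$. Given $N_j^-=k$, the sum $G_j^-+Z_1$ is ${\rm Gamma}(k+3/2)$ and is independent of $Z_1/(G_j^-+Z_1)$, which is ${\rm Beta}(1,k+1/2)$. The conditional fourth moment of the difference is therefore at most $24/\{(k+1)(k+2)\}$, whose expectation is at most $24(np_j^0)^{-2}$. Also $\tilde H_j^2\le\gamma_j$. Thus $H_j$ and $\tilde H_j$ are uniformly bounded in $L_4$. Both tend to zero in probability when $np_j^0\to\infty$, because then $G_j^-/(np_j^0)\to1$. So $\eta_j$ is uniformly bounded, and tends to zero as $np_j^0\to\infty$.

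For fixed $M$, the cells with $np_j^0\le M$ form the set $\{\bar f\le MK/n\}$, whose volume tends to zero. Since $a_j^2\le\int_{A_j}\sigma^2$, the bound (\ref{eq:es}) tends to zero.

Finally, $(\sqrt S-\E\sqrt S)\ip\sigma{\sqrt{g_p}}$ has mean zero. Its variance is at most $\E\ip\sigma{\sqrt{g_p}-s}^2\to0$, since $\Var\sqrt S\le1$. Hence (\ref{eq:lin}) holds once $\ip\sigma{\sqrt{g_p}}$ is centered at its mean $\E U/\E\sqrt S$. Lemma \ref{lem:id} evaluates this mean and gives (\ref{eq:bias}).
\end{proof}

Let $C^\beta$ be the H\"older--Zygmund space, that is, the restrictions of $B^\beta_{\infty\infty}(\mathbb R^d)$ to the cube. For noninteger $\beta$ it is the usual H\"older space. Our smoothness condition is as follows.
\begin{itemize}
\item[(S$_\beta$)] The function $s$ is bounded away from zero, and $s$ and the components of $\dot s$ lie in $C^\beta$.
\end{itemize}

\begin{corollary}\label{cor:hist}
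We have $b_n\to0$ in each of the following cases.
\begin{itemize}
\item[(a)] $d\le3$, $K\asymp n/\log^2n$, and (S$_\beta$) holds for some $\beta>d/4$.
\item[(b)] $d=1$, $s$ and $\dot s$ are in $C^\beta$ with $1/2<\beta<1$, $\ell(X_1)$ has all moments, and $K\asymp n^a$ with $1/(4\beta)<a<1/2$. Here $f$ need not be bounded away from zero.
\end{itemize}
\end{corollary}

\begin{proof}
We may take $\beta<1$ in (a) as well. The cell variance $v=\bar f-\bar s^2$ satisfies $0\le v\le\bar f$ and $v=O(K^{-2\beta/d})$. Since $\ip\sigma s=0$,
\[
|\ip\sigma{\bar f^{1/2}}|=\big|\ip{\bar\sigma}{\bar f^{1/2}-\bar s}-\ip{\sigma-\bar\sigma}{s-\bar s}\big|\le\int|\bar\sigma|\,v\bar f^{-1/2}+O(K^{-2\beta/d}).
\]
In case (a) this is $O(K^{-2\beta/d})=o(n^{-1/2})$, and $\sum|a_j|e^{-np_j^0}\le C\sqrt Ke^{-c\log^2n}\to0$.

For $q\ge2$, the bound $a_j^2\le\int_{A_j}\sigma^2$ and Jensen's inequality give
\begin{equation}\label{eq:q}
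\int|\bar\sigma|^q\bar f^{1-q/2}=\sum_j|a_j|^q(p_j^0)^{1-q/2}\le\E|(\sigma/s)(X_1)|^q.
\end{equation}
In case (b) use $v\bar f^{-1/2}\le v^{1-1/q}\bar f^{1/q-1/2}$ and $e^{-np}\le(np)^{1/q-1/2}$. H\"older's inequality yields
\[
|b_n|\le C_q\big\{n^{1/2}K^{-2\beta(1-1/q)}+n^{1/q-1/2}K^{1-1/q}\big\},
\]
which tends to zero for large $q$.
\end{proof}

\begin{remark}
Hellinger distance is invariant under one-to-one transformations of the data. If $\mathbb R$ is mapped to $(0,1)$ by the Cauchy distribution function, case (b) with $K\asymp n^{1/3}$ covers the correctly specified normal location--scale model.
\end{remark}

\begin{remark}
With Dirichlet weight $\alpha$, $\mu(k)$ is replaced by $\mu(k)+(\alpha-\frac12)/(2\sqrt k)+O(k^{-3/2})$. In case (a) this adds $Kn^{-1/2}\{(\alpha-\frac12)\int\psi+o(1)\}$ to $\E U$, which diverges unless $\alpha=1/2$ or $\int\psi=0$. First-order cancellations of this kind appear in \citet{Hartigan} and in the root transform of \citet{Brown}. Lemma \ref{lem:id} shows that here the remaining bias is exponentially small.
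\end{remark}

Piecewise constant approximation cannot exploit smoothness above one, so $d\ge4$ requires a different prior. We make two changes. The cells are interlaced so that their probabilities record local polynomial moments of $f$. We then add a very fine oscillation with random signs, which averages out of the likelihood but shifts the local average of $\sqrt g$ by a prescribed amount.

Only large $n$ matter in the construction. Let $k_0=\lfloor d/4\rfloor$ and $r=(k_0+1)^d$. For an integer $L$ put
\[
\rho=n^{-1/L},\qquad\delta=1/\log n,\qquad h^{-1}=\lfloor(n\rho^2/r)^{1/d}\rfloor,\qquad K=rh^{-d}.
\]
We write $C_L$ for constants depending only on $L$ and $d$; finitely many occur below. Let $L=L_n\to\infty$ so slowly that $L\le\log\log n$ and all these constants are at most $\log n$. Then $K/n\le\rho^2$, $h=n^{-1/d+o(1)}$ and $C_L\rho=o(\delta)$.

Divide $[0,1]^d$ into cubes $Q$ of side $h$. Let $\chi_{Q1},\dots,\chi_{Qr}$ be the tensor Bernstein basis of the polynomials on $Q$ of degree at most $k_0$ in each variable. These functions are nonnegative, sum to one, and each has integral $1/K$. Subdivide $Q$ into small cubes of diameter at most $e^{-n}$. Cut each small cube $Q'$ into $r$ slabs, called \emph{boxes}, with volumes $\int_{Q'}\chi_{Qa}$. The cell $A_{Qa}$ is the union of the $a$th slabs, and has volume $1/K$. We index cells by $j=(Q,a)$ and write $y_j=Kp_j$, $y_j^0=Kp_j^0$ and $y_Q=(y_{Qa})_{a\le r}$.

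Let $c_1,\dots,c_r$ be the dual polynomials on $Q$, defined by $K\int_Qc_a\chi_{Qa'}=1\{a=a'\}$. They are rescaled copies of fixed polynomials. The orthogonal projection $\mathcal P$ onto piecewise polynomials satisfies
\begin{equation}\label{eq:dual}
\mathcal Pu=\sum_ac_a\,K\!\int_Qu\chi_{Qa}\ \text{ on }Q,\qquad\sum_ac_a=1,\qquad K\int_Qc_a=1.
\end{equation}
For a multi-index $\kappa$, the Dirichlet and multinomial moment formulas show that $\E(y_Q-y_Q^0)^\kappa=M_\kappa(y_Q^0)$ under (\ref{eq:gamma}). Here $M_\kappa$ is a polynomial of degree at most $|\kappa|$ whose coefficients depend only on $n$ and $K$. On the set $\mathcal Y=\{y\in[0,L]^r:\inf_x\sum_ac_a(x)y_a\ge1/L\}$ define
\[
\Phi(x,y)=\Big(\sum_ac_a(x)y_a\Big)^{1/2},\qquad\mathcal D=\sum_{1\le|\kappa|\le L}\frac{M_\kappa(y)}{\kappa!}\partial_y^\kappa,\qquad\Phi_n=\sum_{i=0}^L(-\mathcal D)^i\Phi.
\]

For a box $B\subset A_{Qa}$ we define a small angle $\omega_B\ge0$. If $y_Q\notin\mathcal Y$, set $\omega_B=0$. Otherwise let $\cos\omega_B$ be the point of $[1-2\delta,1]$ nearest to
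\begin{equation}\label{eq:angle}
\frac{1-\delta}{\sqrt{y_{Qa}}\,|B|}\int_B\Phi_n(x,y_Q)\,dx.
\end{equation}
Split $B$ into two halves of equal volume, draw independent uniform signs $\xi_B$, and set
\begin{equation}\label{eq:mod}
\sqrt g=\sqrt{y_{Qa}}\,(\cos\omega_B\pm\xi_B\sin\omega_B)\quad\text{on the two halves of }B.
\end{equation}
Then $g=g_p(1\pm\xi_B\sin2\omega_B)$ is a probability density. With $p\sim{\rm Dirichlet}(\frac12,\dots,\frac12)$ independent of the signs, we call the law of $g$ the \emph{modulated histogram}. It depends only on $n$ and $d$.

\begin{theorem}\label{thm:mod}
Let $d\ge1$. If (S$_\beta$) holds for some $\beta>d/4$, the modulated histogram satisfies (B1) and (B2) with $\Sigma=I$.
\end{theorem}

\begin{proof}
We may assume $\beta<k_0+1$. With probability tending to one the observations lie in distinct boxes. The average of $\prod g(X_i)$ over the signs is then $\prod g_p(X_i)$, so the posterior of $p$ is exactly that of (\ref{eq:gamma}). It therefore suffices to work with (\ref{eq:gamma}) and to prove bounds that hold for every choice of signs.

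\emph{Moments.} Suppose $y_j^0\le L$. We have
\[
S(p_j-p_j^0)=\sum_iZ_i\{1_{A_j}(X_i)-p_j^0\}+\gamma_j-p_j^0\sum_{j'}\gamma_{j'}.
\]
By Rosenthal's inequality the right side has $L_{6L}$ norm at most $C_L\sqrt{n/K}$. Since $S$ is independent of $p$ and $\E S\ge n$,
\begin{equation}\label{eq:mom}
\big(\E|y_j-y_j^0|^{6L}\big)^{1/(6L)}\le C_L\rho.
\end{equation}
So the event $\mathcal E=\{\max_j|y_j-y_j^0|\le\delta^2\}$ has $\PP(\mathcal E^c)\le K(C_L\rho/\delta^2)^{6L}\le n^{-4}$ for large $n$. On $\mathcal E$, $g_p\to f$ uniformly. Also $\|\sqrt g-\sqrt{g_p}\|^2\le4\delta$ always. This proves (B1).

The bound (\ref{eq:mom}) holds for arbitrary cell probabilities with $y_j^0\le L$, and every $y_Q^0\in[0,L]^r$ is attainable once $K>rL$. Hence $|M_\kappa|\le C_L\rho$ on $[0,L]^r$ for $1\le|\kappa|\le L$. All norms on polynomials of degree at most $L$ are equivalent, so the derivatives of $M_\kappa$ obey a bound of the same form. By Leibniz's rule, uniformly over $x$ and $y\in\mathcal Y$,
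\begin{equation}\label{eq:neumann}
|\partial_y^\kappa(\Phi_n-\Phi)|\le C_L\rho\quad(|\kappa|\le L+1),\qquad|(1+\mathcal D)\Phi_n-\Phi|=|\mathcal D^{L+1}\Phi|\le C_L\rho^{L+1}\le C_L/n.
\end{equation}

\emph{Removing the signs.} Let $\sigma^\circ$ be the average of $\sigma$ over each box. The oscillation of $\sigma$ on a box is exponentially small, so (\ref{eq:mod}) gives
\begin{equation}\label{eq:FQ}
\ip\sigma{\sqrt g}=\sum_QF_Q(y_Q)+O(n^{-2}),\qquad F_Q(y_Q)=\sum_a\sum_{B\subset A_{Qa}}\sqrt{y_{Qa}}\cos\omega_B\int_B\sigma.
\end{equation}
Suppose $\max_a|y_{Qa}-y^0_{Qa}|\le c_0\delta$. For $x\in Q$ we have $y_{Qa}^0=f(x)+o(\delta)$. Hence $y_Q\in\mathcal Y$ for large $n$, and (\ref{eq:dual}) and (\ref{eq:neumann}) give $\Phi_n(x,y_Q)/\sqrt{y_{Qa}}=1+O(c_0\delta)+o(\delta)$. For a small constant $c_0$ depending on $f$, the number (\ref{eq:angle}) therefore lies in $[1-2\delta,1]$. On this neighborhood of $y_Q^0$,
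\begin{equation}\label{eq:grad}
F_Q(y_Q)=(1-\delta)\int_Q\sigma^\circ(x)\Phi_n(x,y_Q)\,dx,\qquad K\frac{\partial F_Q}{\partial y_{Qa}}=K\int_Q\frac{\sigma c_a}{2\Phi}+o(1)=\psi_{Qa}+o(1).
\end{equation}
Here $\psi_j=\E\{\psi(X_1)\mid X_1\in A_j\}$, and the $o(1)$ terms are uniform. Let $\tilde y_j$ be the point of $[y_j^0-\delta^2,y_j^0+\delta^2]$ nearest to $y_j$, and let $F=\sum_QF_Q(\tilde y_Q)$. Since $F$ is bounded and $\tilde y=y$ on $\mathcal E$, we have $\E|\ip\sigma{\sqrt g}-F|=O(n^{-2})$.

\emph{The mean.} Expand $\Phi_n(x,\tilde y_Q)$ to order $L$ about $y_Q^0$. By (\ref{eq:mom}) and (\ref{eq:neumann}), the expected remainder is at most $C_L\rho^{L+1}$. Replacing the moments of $\tilde y_Q-y_Q^0$ by $M_\kappa(y_Q^0)$ costs at most $C_L\PP(\mathcal E^c)^{1/2}$. Thus
\[
\E\Phi_n(x,\tilde y_Q)=(1+\mathcal D)\Phi_n(x,y_Q^0)+O(C_L/n)=\Phi(x,y_Q^0)+O(C_L/n).
\]
The choice of the cells gives $y_{Qa}^0=K\int_Qf\chi_{Qa}+O(n^{-2})$, so $\Phi(x,y_Q^0)^2=\mathcal Pf(x)+O(n^{-2})$. Both $f$ and $\psi$ lie in $C^\beta$, so $f-\mathcal Pf$ and $\psi-\mathcal P\psi$ are uniformly $O(h^\beta)$. Using $\ip\sigma s=0$,
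\[
\ip\sigma{\sqrt{\mathcal Pf}}=\ip\psi{\mathcal Pf-f}+O(h^{2\beta})=-\ip{\psi-\mathcal P\psi}{f-\mathcal Pf}+O(h^{2\beta})=O(h^{2\beta}).
\]
Since $\beta>d/4$ and $h=n^{-1/d+o(1)}$, we obtain $\E F=o(n^{-1/2})$.

\emph{The fluctuation.} Let $\Lambda=\sum_jp_j\psi_j$ and $\tilde\Lambda=K^{-1}\sum_j\tilde y_j\psi_j$, so that $\E|\Lambda-\tilde\Lambda|=O(n^{-4})$. By (\ref{eq:grad}), $F-\tilde\Lambda$ is a Lipschitz function of $p$ in the $\ell_1$ norm, with constant $o(1)$. Setting $Z_i$ or $\gamma_j$ to zero moves $p$ by at most $2Z_i/S$ or $2\gamma_j/S$ in that norm. The Efron--Stein inequality gives
\[
\Var(F-\tilde\Lambda)\le o(1)\,\E\frac{\sum Z_i^2+\sum\gamma_j^2}{S^2}=o(1)\frac{2n+3K/4}{(n+K/2)(n+K/2+1)}=o(1/n).
\]
Next, $S\Lambda=\sum_jG_j\psi_j$. Since $\psi$ is uniformly continuous and $K=o(n)$, this differs from $\E(S\Lambda)+\sum Z_i\psi(X_i)$ by $o(\sqrt n)$ in $L_2$. The centered variable $(S-\E S)\Lambda$ has variance $\E S\,\E\Lambda^2=o(n)$, because $\Lambda$ is bounded and is $O(\delta^2)$ on $\mathcal E$. Therefore $\sqrt n(\Lambda-\E\Lambda)-n^{-1/2}\sum Z_i\psi(X_i)\to0$ in $L_2$. Together with the bound on $\E F$, this proves (\ref{eq:lin}).
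\end{proof}

\section{Hierarchical method}

We now turn to the posterior (\ref{eq:hp}). The assumptions on the prior for $\theta$ are as follows.
\begin{itemize}
\item[(C1)] The probability density $\pi$ is continuous and positive at $\theta_0$.
\item[(C2)] $\int e^{a|\theta|}\pi(\theta)\,d\theta<\infty$ for some $a>0$.
\end{itemize}
Let $\pi_n^*$ be the density of $\sqrt n(\theta-\tilde\theta_n)$ under (\ref{eq:hp}), and let $\hat\theta_H$ be the posterior mean of $\theta$. Write $\varphi_\Omega$ for the $N(0,\Omega)$ density.

\begin{theorem}\label{thm:conv}
Assume (B1), (B2) and (C1), and put $\Omega=J^{-1}+J^{-1}\Sigma J^{-1}$.
\begin{itemize}
\item[(i)] $\int|\pi_n^*-\varphi_\Omega|\to0$ in probability.
\item[(ii)] If (C2) also holds, then $\int(1+|t|)|\pi_n^*(t)-\varphi_\Omega(t)|\,dt\to0$ and $\sqrt n(\hat\theta_H-\tilde\theta_n)\to0$ in probability.
\end{itemize}
\end{theorem}

\begin{proof}
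Given $g$, the density of $t=\sqrt n(\theta-\theta_0)$ is $\pi_{\sqrt g}$ in the notation of Lemma \ref{lem:local}. Take $i=0$ for part (i) and $i=1$ for part (ii), and define
\[
d_n(g)=\int(1+|t|)^i\,\big|\pi_{\sqrt g}(t)-\varphi_{J^{-1}}(t-J^{-1}V_n(g))\big|\,dt.
\]
For $i=0$ we have $d_n\le2$. For $i=1$, note that the conditional density of $\theta$ is at most $e^{4n}\pi$, because $0\le D_H\le2$. Jensen's inequality and (C2) give $\E(|\theta|\mid g)\le Cn$. Thus $d_n(g)\le Cn^{3/2}$ for every $g$. For small $\epsilon$ and any $M$, Lemma \ref{lem:local}(a) now yields
\[
\int d_n\,d\Pi_n\le\sup_{\|\sqrt g-s\|\le\epsilon,\ |V_n|\le M}d_n(g)+C\int_{|V_n|>M}(1+|V_n|)\,d\Pi_n+Cn^{3/2}\,\Pi_n(\|\sqrt g-s\|>\epsilon).
\]
Let $n\to\infty$, then $\epsilon\to0$, then $M\to\infty$. The three terms vanish in probability by Lemma \ref{lem:local}(b), by (B2) and the tightness of $\Delta_n$, and by (B1) respectively.

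Translate by the tight vector $J^{-1}\Delta_n$. We may then replace $\pi_n^*$ by the convolution of $\varphi_{J^{-1}}$ with the posterior law of $J^{-1}(V_n-\Delta_n)$. The map $u\mapsto\varphi_{J^{-1}}(\cdot-u)$ is Lipschitz into $L_1$, so by (B2) this convolution tends to $\varphi_\Omega$ in $L_1$. It also converges in $W_1$, so its first absolute moment converges. Scheff\'e's lemma gives convergence with the weight $1+|t|$. Finally, $\sqrt n(\hat\theta_H-\tilde\theta_n)=\int t\,\pi_n^*(t)\,dt$.
\end{proof}

The proof applies to any tight centering in place of $\Delta_n$, and part (i) uses only consistency in place of (B1). Combining it with Section 3 gives the positive half of the main result.

\begin{theorem}\label{thm:main}
Let $d\ge1$, and assume (C1), (C2) and (S$_\beta$) for some $\beta>d/4$. Use the modulated histogram or, if $d\le3$, the Jeffreys histogram with $K\asymp n/\log^2n$.
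\begin{itemize}
\item[(i)] The conclusions of Theorems \ref{thm:one} and \ref{thm:conv} hold with $\Sigma=I$.
\item[(ii)] If $f=f_{\theta_0}$, then
\[
\int(1+|t|)\,|\pi_n^*(t)-\varphi_{2I^{-1}}(t)|\,dt\stackrel P\to0,\qquad\sqrt n(\hat\theta_H-\theta_0)\stackrel{d}{\to}N(0,I^{-1}).
\]
For independent draws $\theta',\theta''$ from (\ref{eq:hp}), the conditional law of $\sqrt n\{(\theta'+\theta'')/2-\tilde\theta_n\}$ given the data converges to $N(0,I^{-1})$ in total variation, in probability.
\end{itemize}
For an arbitrary Jeffreys histogram in any dimension, and without (S$_\beta$), these conclusions hold if and only if $b_n\to0$.
\end{theorem}

\begin{proof}
Theorems \ref{thm:hist} and \ref{thm:mod} and Corollary \ref{cor:hist}(a) give (B1) and (B2) with $\Sigma=I$. This proves (i), and also the sufficiency of $b_n\to0$. Part (ii) follows because $J=I$, and because total variation convergence passes to product measures and their images.

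If $b_n\to b\ne0$ along a subsequence, Theorem \ref{thm:conv} with centering $\Delta_n+b$ shows that the limit of $\pi_n^*$ has mean $J^{-1}b\ne0$. If $|b_n|\to\infty$ along a subsequence, Lemma \ref{lem:local}(c) shows that the mass of $\pi_n^*$ on each bounded set tends to zero.
\end{proof}

\begin{remark}
\citet{WH13} assume $n\int\|\sqrt g-\sqrt{g_n^*}\|^2\,\Pi_n(dg)\to0$, where $g_n^*$ is the posterior mean density. By Cauchy--Schwarz this makes $V_n(g)$ asymptotically constant under $\Pi_n$. Their limit $N(0,I^{-1})$ thus corresponds to $\Sigma=0$. Theorem \ref{thm:hist} shows that at the model their hypothesis fails for every Jeffreys histogram. In the setting of Theorem \ref{thm:main}(ii), an equal-tailed 95\% credible interval for a coordinate has limiting coverage of about 99.4\%. The interval built from averaged pairs of draws has limiting coverage 95\%.
\end{remark}

We next show that $d/4$ cannot be improved, even at the endpoint. Call a first stage \emph{consistent} at $f$ if $\Pi_n(\|\sqrt g-s\|>\epsilon)\to0$ in probability for all $\epsilon>0$. We allow any Markov kernel from the data to densities. This includes data-dependent priors, and point masses at density estimates as in \citet{HV}.

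\begin{theorem}\label{thm:lower}
Let $d\ge1$ and $0<\beta\le d/4$, and let $(\Pi_n)$ be any sequence of first stages. There is a one-parameter family satisfying (A1), (A2) and (S$_\beta$), with $f=f_{\theta_0}$, for which at least one of the following holds.
\begin{itemize}
\item[(i)] The first stage is not consistent at $f$.
\item[(ii)] For every $\pi$ satisfying (C1), $\sqrt n(\theta-\theta_0)$ does not converge in distribution under the joint law of the data and a draw $\theta$ from (\ref{eq:hp}).
\end{itemize}
In case (ii), $\pi_n^*$ does not converge in probability to any fixed normal density.
\end{theorem}

\begin{proof}
The last assertion follows from (ii), since $\Delta_n$ converges in distribution. The spaces $C^\beta$ are nested, so it suffices to take $\beta=d/4$.

Let $\zeta$ be a tensor product of $d$ copies of a Daubechies wavelet of regularity greater than $d/4$, supported in $[0,R]^d$ with $R$ a power of two. For $2^j\ge R$ put
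\[
\zeta_{jc}(x)=2^{jd/2}\zeta(2^jx-Rc),\qquad c\in\{0,\dots,2^j/R-1\}^d.
\]
These functions are orthonormal, have integral zero and are supported in the cube. For fixed $j$ their supports overlap only in null sets. Let $n_j=2^{jd}$. For signs $\xi_{jc}$ and $\tau_j$ and a small $\epsilon>0$ define
\[
u_j=\epsilon n_j^{-3/4}\sum_c\xi_{jc}\zeta_{jc},\qquad s=\frac{1+\sum_ju_j}{z},\qquad\sigma_j=u_j-\|u_j\|^2,\qquad\sigma=\sum_j\tau_j\sigma_j.
\]
Here $\|u_j\|^2=\lambda n_j^{-1/2}$ with $\lambda=\epsilon^2R^{-d}$, and $z^2=1+\sum_j\|u_j\|^2$ does not depend on the signs. We have $\|s\|=1$ and $\ip{\sigma_j}s=0$. The wavelet coefficients are $O(2^{-j(\beta+d/2)})$, so $s,\sigma\in C^\beta$ \citep[Section 4.3]{GN}. For small $\epsilon$ the functions
\[
s_\theta=\frac{s+\theta\sigma}{(1+\theta^2\|\sigma\|^2)^{1/2}},\qquad|\theta|<1,
\]
are bounded away from zero. They define a family satisfying (A1), (A2) and (S$_\beta$), with $\theta_0=0$ and $\dot s=\sigma$.

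Suppose that both (i) and (ii) fail for every $(\xi,\tau)$. Fix the signs, and consider the joint law of the data, $g$ and $\theta$. Since $\sqrt n\,\theta$ is tight, Lemma \ref{lem:local}(c) shows that $V_n$ is tight. By Lemma \ref{lem:local}(b), the law of $\sqrt n\,\theta$ is within $o(1)$ in total variation of the law of $V_n/I$ convolved with $N(0,1/I)$. The normal characteristic function has no zeros, so $V_n$ converges in distribution.

Now draw all the signs independently and uniformly. Under this mixture $V_n$ is still tight, and $\|\sqrt g-s\|\to0$ in probability. Moreover $\E(\arctan V_n\mid\xi,\tau)$ converges boundedly to some $A(\xi,\tau)$. Bessel's inequality gives $\E(\tau_jA)\to0$, and hence
\begin{equation}\label{eq:bessel}
\E(\tau_j\arctan V_{n_j})\to0.
\end{equation}

Take $n=n_j$. We claim that $\sqrt n\ip{u_j}{\sqrt g}\to0$ in probability. Put $v_c=\ip{\zeta_{jc}}{\sqrt g}$, so that $|v|\le1$ and $|v|\le\|\sqrt g-s\|+\|u_j\|=o_P(1)$. Condition on the data, on $g$, and on the signs $\xi$ at all other levels. The $\xi_{jc}$ are then independent, because the likelihood factors over their supports and $g$ depends on them only through the data. Let $\hat\xi_c$ be their conditional means. We have $\hat\xi_c=(P_+-P_-)/(P_++P_-)$, where $P_\pm$ is the density of $\X$ with $\xi_{jc}=\pm1$ and all other signs fixed. Therefore
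\[
\E\hat\xi_c^2=\E\int\frac{(P_+-P_-)^2}{2(P_++P_-)}\le\E\int\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le n(2\epsilon n^{-3/4})^2.
\]
There are at most $n$ indices $c$, so $|\hat\xi|=O_P(n^{1/4})$. The sum $\sum_c(\xi_{jc}-\hat\xi_c)v_c$ has conditional mean zero and variance at most one. Thus
\[
\sqrt n\,|\ip{u_j}{\sqrt g}|=\epsilon n^{-1/4}\Big|\sum_c\xi_{jc}v_c\Big|\le\epsilon n^{-1/4}\{|\hat\xi|\,|v|+O_P(1)\}=o_P(1),
\]
as claimed.

Since $\int\sqrt g\to1/z$, it follows that $Y_j=4\sqrt{n_j}\ip{\sigma_j}{\sqrt g}\to-4\lambda/z$ in probability. Write $V_{n_j}=T_j+\tau_jY_j$. The sequence $T_j$ is tight. The pair $(T_j,Y_j)$ is independent of $\tau_j$, because neither $f$ nor the first stage involves $\tau$. Hence
\[
\limsup_j\E(\tau_j\arctan V_{n_j})=\limsup_j\tfrac12\E\{\arctan(T_j+Y_j)-\arctan(T_j-Y_j)\}<0.
\]
This contradicts (\ref{eq:bessel}).
\end{proof}

\section{Robustness properties}

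\citet{WH13} discuss efficiency for histograms and robustness for Dirichlet mixtures, with outliers that recede to infinity. We prove robustness for the priors that give efficiency, and the outliers may lie anywhere. Suppose that at most $k$ observations are replaced by arbitrary points, where $1\le k=o(n)$. Both the replaced indices and the new points may depend on the whole sample.

\begin{theorem}\label{thm:rob}
Assume (C1) and one of the following.
\begin{itemize}
\item[(a)] The prior is a Jeffreys histogram with $b_n\to0$, and $\E|\ell(X_1)|^q<\infty$ for some $2\le q<\infty$. Put $\varepsilon_n=(k/n)^{1-1/q}$.
\item[(b)] The prior is the modulated histogram and (S$_\beta$) holds with $\beta>d/4$. With probability tending to one, no two points of the altered sample are within distance $e^{-n}$. Put $\varepsilon_n=k/n$.
\end{itemize}
For every $M_n\to\infty$, the hierarchical posterior computed from the altered sample gives mass $o_P(1)$ to $\{|\theta-\theta_0|>M_n(n^{-1/2}+\varepsilon_n)\}$. If $\sqrt n\,\varepsilon_n\to0$, the conclusions of Theorems \ref{thm:one} and \ref{thm:conv} hold for the altered sample, with $\Sigma=I$ and with $\tilde\theta_n$ computed from the original sample.
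\end{theorem}

\begin{proof}
Primes refer to the altered sample. In both cases the posterior of $p'$ is Dirichlet with probability tending to one. Put $k_j=|N_j'-N_j|$, so that $\sum k_j\le2k$. Given the two samples, couple $G_j$ and $G_j'$, independently over $j$, so that the one with larger shape is the other plus an independent ${\rm Gamma}(k_j)$ variable. Then $|p'-p|_1\le2\sum|G_j'-G_j|/S$. This bound has mean $O(k/n)$, and exceeds any fixed $\epsilon$ with exponentially small probability. So (B1) persists. We show that
\begin{equation}\label{eq:shift}
\E|V_n(g')-V_n(g)|\le C\sqrt n\,\varepsilon_n+o(1).
\end{equation}
The first assertion then follows from Lemma \ref{lem:local}(a). The second follows because (\ref{eq:shift}) preserves (B2) when $\sqrt n\,\varepsilon_n\to0$.

In case (a), the coupling is monotone and $\mu(i+1)-\mu(i)\le C(i+1)^{-1/2}$. Thus the conditional mean of $|\sqrt{G_j'}-\sqrt{G_j}|$ is
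\[
|\mu(N_j')-\mu(N_j)|\le C\min\{k_j^{1/2},\,k_j(N_j+1)^{-1/2}\}.
\]
Let $t=(n/k)^{1/q}$. The cells with $na_j^2\le t^2(N_j+1)$ contribute at most $Ctk/\sqrt n$ to $\E|U'-U|$. By Cauchy--Schwarz, the others contribute at most
\[
C\sqrt k\,\Big[\E\sum_ja_j^2\Big\{\frac{na_j^2}{t^2(N_j+1)}\Big\}^{q/2-1}\Big]^{1/2}\le C\sqrt k\,t^{1-q/2}.
\]
Here we used (\ref{eq:q}) and the binomial bound $\E(N_j+1)^{-a}\le C_a(np_j^0)^{-a}$. Both contributions are of order $\sqrt n\,\varepsilon_n$. As in the proof of Theorem \ref{thm:hist}, $U-(\E\sqrt S)\ip\sigma{\sqrt g}$ and its primed version tend to zero in $L_2$. This gives (\ref{eq:shift}).

In case (b), we claim that on $\mathcal E$,
\[
|F_Q(y_Q')-F_Q(y_Q)|\le C|y_Q'-y_Q|_1/K.
\]
If $|y_Q'-y_Q|_1\le c_0\delta/2$, this follows from (\ref{eq:grad}). Otherwise it follows from (\ref{eq:FQ}), because $y_{Qa}$ is bounded away from zero and infinity and so
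\[
\Big|\sqrt{y_{Qa}'}\cos\omega_B'-\sqrt{y_{Qa}}\cos\omega_B\Big|\le\Big|\sqrt{y_{Qa}'}-\sqrt{y_{Qa}}\Big|+2\delta\sqrt{y_{Qa}}\le C|y_Q'-y_Q|_1.
\]
Summing over $Q$ gives $|\ip\sigma{\sqrt{g'}-\sqrt g}|\le C|p'-p|_1+O(n^{-2})$ on $\mathcal E$. Since $\PP(\mathcal E^c)\le n^{-4}$, (\ref{eq:shift}) follows.
\end{proof}

\begin{remark}
In case (b), $o(\sqrt n)$ replacements leave the limit unchanged in every dimension. For the normal location--scale model, whose score is unbounded, case (a) allows $n^{a}$ arbitrary replacements for every $a<1/2$.
\end{remark}

\section{Discussion}

For a consistent first stage chosen without reference to the parametric family, the smoothness threshold for the hierarchical Hellinger posterior is exactly $d/4$. The positive results rest on choosing the prior so that $\sqrt g$ is nearly unbiased. With the Jeffreys histogram, a posterior draw of $g$ requires only $K$ independent gamma variables. The modulated histogram has exponentially many boxes, and we offer it as a proof of attainability only.

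Some questions remain. For $d\ge2$ we have shown that the bias vanishes only for densities bounded away from zero, so multivariate normal models are not covered. We have not treated Dirichlet process mixtures. Theorem \ref{thm:lower} does not restrict priors that are built from the parametric family. Finally, the exponential moment in (C2) is stronger than the first moment assumed by Wu and Hooker. It is used only for weighted convergence and for the posterior mean.

\section*{Appendix}

For $v\in L_2$ put $V=4\sqrt n\ip{\dot s}v$ and $w_v(t)=4n\ip{s_{\theta_0+t/\sqrt n}-s_{\theta_0}}{v}$. Let $\pi_v$ be the probability density proportional to $e^{w_v(t)}\pi(\theta_0+t/\sqrt n)$.

\begin{lemma}\label{lem:local}
Assume (A1) and (A2), and also (C1) for the statements about $\pi_v$. There are $\epsilon_0,c,C>0$ such that the following hold for large $n$ and $\|v-s\|\le\epsilon_0$.
\begin{itemize}
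\item[(a)] If $R\ge C|V|$, then $\int_{|t|>R}\pi_v\le C(e^{-cR^2}+e^{-cn})$. Under (C2), $\int|t|\pi_v\le C(1+|V|)$.
\item[(b)] Along any sequence with $n\to\infty$, $\|v-s\|\to0$ and $V=O(1)$, every maximizer of $w_v$ equals $J^{-1}V+o(1)$, and $\int|\pi_v(t)-\varphi_{J^{-1}}(t-J^{-1}V)|\,dt\to0$. Under (C2) the weight $1+|t|$ may be inserted.
\item[(c)] For each $M$ there are $C_M$ and $n_M$ such that $\int_{|t|\le M}\pi_v\le C_Me^{-|V|}$ for $n\ge n_M$.
\end{itemize}
\end{lemma}

\begin{proof}
With $\theta=\theta_0+t/\sqrt n$,
\[
w_v(t)=-2n\{D_H(f,\theta)-D_H(f,\theta_0)\}+4n\ip{s_\theta-s_{\theta_0}}{v-s}.
\]
By (A1), (A2) and $\ip{\dot s}s=0$, for $\theta$ near $\theta_0$,
\begin{equation}\label{eq:exp}
\big|w_v(t)-t^TV+\tfrac12t^TJt\big|\le|t|^2\{C\|v-s\|+\eta(|t|/\sqrt n)\},
\end{equation}
where $\eta(u)\to0$ as $u\to0$. Choose $u_0$ small, and then $\epsilon_0$ small. Then
\begin{align*}
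t^TV-C|t|^2\le w_v(t)&\le t^TV-c|t|^2&&(|t|\le u_0\sqrt n),\\
w_v(t)&\le-cn&&(|t|>u_0\sqrt n).
\end{align*}
The second line uses the separation in (A2) and $\|s_\theta-s_{\theta_0}\|\le2$. We may also assume that $\pi$ lies between two positive constants on $|\theta-\theta_0|\le u_0$.

Integrating over the half of the unit ball where $t^TV\ge0$ bounds the normalizing constant of $\pi_v$ away from zero. On $2|V|/c\le|t|\le u_0\sqrt n$ we have $w_v(t)\le-c|t|^2/2$. The region $|t|>u_0\sqrt n$ contributes at most $n^{m/2}e^{-cn}$ to the unnormalized integral. Under (C2) it contributes at most $Cn^{(m+1)/2}e^{-cn}$ with the weight $1+|t|$. This proves (a).

For (b), pass to a subsequence along which $V$ converges. By (\ref{eq:exp}), $w_v$ converges uniformly on compact sets to a strictly concave quadratic. A maximizer $t$ has $w_v(t)\ge w_v(0)=0$, so $|t|\le|V|/c$, and the first claim follows. The other claims follow from dominated convergence on $|t|\le u_0\sqrt n$ and the bounds just given outside this region.

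For (c), the unnormalized integral over $|t|\le M$ is at most $C_Me^{M|V|}$. If $V\ne0$ and $u_0\sqrt n\ge M+3$, the integral over the unit ball centered at $(M+2)V/|V|$ is at least $c_Me^{(M+1)|V|}$. Taking the ratio proves (c), which is trivial when $V=0$.
\end{proof}

\end{document}
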